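\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newcommand{\mc}{\mathcal}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ecb}{\epsilon_{\mathrm{CB}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{Asymptotic Optimality of Selective Coding for\\ Full-Duplex Slow-Fading Unicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a fixed Gaussian network of full-duplex nodes, with arbitrary topology, in which one source sends at rate $r$ to one destination under a per-block power constraint $P$. The links fade independently and stay constant during the transmission. Their laws obey a scaling condition that includes Rayleigh, Rician and Nakagami fading. Each node knows its incoming gains and any prescribed set of other gains. It is shown that the ratio between the smallest achievable error probability and a cutset outage bound tends to one as $(e^r-1)/P\to0$, uniformly in $r$ and $P$. When the source or the destination has one antenna, this covers every regime in which the error probability vanishes. Earlier bounds for general networks left at least a constant factor. The limit is attained by selective coding: a relay decodes if a path of strong links leads to it from the source, and compresses otherwise. For Rayleigh fading, the leading term is computed for all acyclic networks with receiver-only channel knowledge, and in closed form for the fully connected single-antenna network.
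\end{abstract}

\section{Introduction}
The basic tools for relay networks are the cutset bound, decode-and-forward (DF) and compress-and-forward (CF) \cite{CEG}. DF was extended to several relays by Xie and Kumar \cite{XK} and by Kramer \textit{et al.} \cite{KGG}. The latter also showed that capacity is approached when DF relays cluster around the source and CF relays around the destination. For general Gaussian networks, quantize-map-and-forward \cite{ADT} and Noisy Network Coding (NNC) \cite{NNC} come within a constant number of bits of the cutset bound, and tuning the quantizers reduces this gap \cite{KOE}. The gap cannot be closed, since the cutset bound is loose already for one relay \cite{EGN}. A recent preprint argues that the capacity of Gaussian networks is not even computable \cite{Unc}.

Under slow fading the network is composite: its state is drawn once, and each node has only part of the channel state information (CSI). The quantity of interest is then the smallest average error probability at a given rate \cite{LTW}. Constant-gap results give its exponent, namely the diversity-multiplexing tradeoff \cite{YE,ADT}, but they lose a constant factor in the probability. That factor was removed by Avestimehr and Tse for two-hop relaying at low signal-to-noise ratio (SNR) and low outage \cite{AT}; see also \cite{Atia}. For general networks, Behboodi and Piantanida proposed the Selective Coding Strategy (SCS), in which each relay chooses between DF and CF according to its CSI \cite{BP,BPj}. Their simulation of a two-relay network put SCS close to the cutset bound. Related hybrid schemes were studied in \cite{HK,SWF}. To our knowledge, the leading term of the optimal error probability has not been determined for general topologies.

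In this paper, we determine it for every fixed full-duplex Gaussian network whose links fade independently and satisfy the scaling condition \eqref{fading} below. Cycles, feedback links and multiple antennas are allowed. So is any pattern of CSI in which each node knows at least its incoming gains. With a per-block power constraint $P$, and $\tau=(e^r-1)/P$, we prove that the optimal error probability equals $1+o(1)$ times a cutset outage bound as $\tau\to0$. This one limit contains high SNR at fixed rate, all multiplexing gains below one, and low SNR at low outage. If the source or the destination has one antenna, it is the only way in which the error probability can vanish. The reason for the result is that an outage is almost always caused by a single cut, while all other links remain strong. The relays before that cut can decode, those after it can compress finely, and each relay can tell which to do from the links upstream of it.

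Section II gives the definitions and Section III states the main results, which are proved in Sections IV and V. Section VI evaluates the error probability for Rayleigh fading.

\section{Problem Definition}
The network has a source $0$, relays $\mc N=\{1,\dots,N\}$ and a destination $d$. Node $i$ has $m_i$ antennas. We write $m(\mc S)=\sum_{i\in\mc S}m_i$, and $L$ is the total number of antennas. The set $\mc E$ of links consists of ordered pairs of distinct nodes and contains a path from $0$ to $d$. At time $t$, node $j$ sends $X_{j,t}\in\mathbb C^{m_j}$ and receives
\begin{equation}
Z_{j,t}=\sum_{i:(i,j)\in\mc E}H_{ij}X_{i,t}+\xi_{j,t},
\end{equation}
where the noises $\xi_{j,t}$ are independent $\mc{CN}(0,I)$. Logarithms are natural, $\|\cdot\|$ is the Frobenius norm, and $r,P>0$.

The state $\theta=(H_e)_{e\in\mc E}$ is drawn once. The matrices $H_e$ are independent and have densities $p_e$ such that, for some $a\geq0$,
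\begin{equation}
p_e(sx)\leq s^a p_e(x)\qquad\text{for all } x\neq0,\ s\geq1. \label{fading}
\end{equation}
Rayleigh fading satisfies this with $a=0$. A Rician law $\mc{CN}(\mu,\Sigma)$ satisfies it with $a=\mu^*\Sigma^{-1}\mu/2$, and a Nakagami law of shape $k\geq1$ with uniform phase with $a=2k-2$. The condition is preserved when $H_e$ is multiplied by an independent positive scalar, such as a random path loss. Unequal powers can be absorbed into the gains.

Node $i$ is given the gains of a set of links $\mc K_i$, which contains all links entering $i$. We speak of \emph{receiver CSI} if it contains no others. In the model of \cite{BP}, the source knows nothing, each relay knows all links entering relays, and the destination knows everything. A node $j$ is \emph{upstream} of $i$ if $j=i$ or there is a path from $j$ to $i$. Let $\bar{\mc K}_i$ be the union of the sets $\mc K_j$ over all $j$ upstream of $i$.

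\begin{definition}[code and achievability]
A code of length $n$ for a message $W$, uniform on $M_n$ values, consists of the following measurable maps:
\begin{itemize}
\item For each node $i$ and time $t$, a map giving $X_{i,t}$ from $Z_i^{t-1}$, the gains in $\mc K_i$ and, at the source, $W$. These maps satisfy $\sum_t\|X_{i,t}\|^2\leq nm_iP$ for all values of their arguments.
\item A decoder giving $\hat W$ from $Z_d^n$ and the gains in $\mc K_d$.
\end{itemize}
The optimal error probability $\bar\epsilon(r,P)$ is the infimum of $\limsup_n\prob(\hat W\neq W)$ over all sequences of codes with $\liminf_n\frac1n\log M_n\geq r$. The probability includes the draw of $\theta$.
\end{definition}

A \emph{cut} is a set of nodes $A$ with $0\in A$ and $d\notin A$. Let $\mc E(A)$ be the set of links from $A$ to $A^c$, and $H_A$ the channel matrix from $A$ to $A^c$. For a matrix $K\succeq0$ indexed by the antennas, with principal block $K_A$, put
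\[
C_A(\theta,K)=\log\det\big(I+PH_AK_AH_A^*\big).
\]
The cutset bound must take into account that the nodes correlate their inputs on the basis of different CSI.

\begin{definition}[cutset bound with partial CSI]
A \emph{beamforming rule} $v$ consists of an integer $\nu$ and measurable maps $v_i(\theta)\in\mathbb C^{m_i\times\nu}$ such that $\|v_i\|^2\leq m_i$ and $v_i$ depends only on the gains in $\bar{\mc K}_i$. Let $K_v(\theta)$ be the matrix with blocks $v_iv_j^*$. Define
\begin{equation}
\ecb(r,P)=\inf_v\ \prob\Big(\min_A C_A\big(\theta,K_v(\theta)\big)<r\Big).
\end{equation}
\end{definition}

Independent inputs correspond to $K_v=I$, and every rule has $K_v\preceq LI$.

Three elementary facts are used throughout. First, let $D=\sum_{(i,j)\in\mc E}(m_im_j+a/2)$ and $\lambda\geq1$. By \eqref{fading}, the density of $\theta/\sqrt\lambda$ is at most $\lambda^D$ times that of $\theta$. Using the rule $v(\theta/\sqrt\lambda)$ at power $P/\lambda$ therefore gives
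\begin{equation}
\ecb(r,P/\lambda)\leq\lambda^D\,\ecb(r,P). \label{scale}
\end{equation}
Second, for $Q\succeq0$, the polynomial $s\mapsto\det(I+sQ)-1$ has nonnegative coefficients and lowest term $s\tr Q$. Hence
\begin{equation}
\tr Q\leq\det(I+Q)-1,\qquad \det(I+Q/\lambda)-1\leq\frac{\det(I+Q)-1}{\lambda}. \label{det}
\end{equation}
Third, if $\mc E(A)\subseteq\mc E(B)$, then $H_A$, restricted to the tails and heads of its links, is a submatrix of $H_B$. Thus, for $s>0$,
\begin{equation}
\mc E(A)\subseteq\mc E(B)\ \Longrightarrow\ C_A(\theta,sI)\leq C_B(\theta,sI). \label{mono}
\end{equation}

\section{Composite Gaussian Relay Networks}
We first describe how the relays select their coding. Fix a threshold $T>0$. A link is \emph{strong} if $\|H_e\|^2\geq T$ and \emph{weak} otherwise. Let $\mc D$ consist of the source and of the relays reached from it by a path of strong links avoiding $d$. The relays in $\mc D$ use DF, and those in $\mc V=\mc N\setminus\mc D$ use CF.

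For a node $u\notin\mc V$, let $\mc T_u$ be the set of relays in $\mc V$ having a path to $u$ whose intermediate nodes all lie in $\mc V$. For $\mc S\subseteq\mc T_d$, define the cut
\[
B_{\mc S}=\{0\}\cup(\mc N\setminus\mc T_d)\cup\mc S.
\]
All these sets depend on $\theta$.

\begin{theorem}[SCS with threshold selection]\label{thm:scs}
Let $v$ be a beamforming rule, $0<\eta\leq1/4$ and $\rho=\log(5/\eta)$. Assume that
\begin{equation}
\log\Big(1+\frac{\eta PT}{1+\eta}\Big)>r+L\rho. \label{thr}
\end{equation}
Let $K^{\mc D}_v$ be $K_v$ with the rows and columns outside $\mc D$ set to zero, and put
\begin{equation}
I_{\mathrm{SCS}}(\theta)=\min_{\mc S\subseteq\mc T_d}\Big\{C_{B_{\mc S}}\Big(\theta,\frac{(1-2\eta)K_v^{\mc D}+\eta I}{1+\eta}\Big)-m(\mc S)\rho\Big\}. \label{iscs}
\end{equation}
Then $\bar\epsilon(r,P)\leq\prob\big(I_{\mathrm{SCS}}(\theta)\leq r\big)$.
\end{theorem}

Unlike in \cite{BP}, the DF relays here pass the message to one another over several hops. Condition \eqref{thr} ensures that they can do so despite the interference from the CF relays. The parameter $\eta$ is the variance of the quantization error. As $\eta\to0$, the term $\mc S=\emptyset$ in \eqref{iscs} tends to the exact value of a cut, while the other terms pay a growing penalty. The next theorem, which is the main result, shows that this penalty rarely matters. Put
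\[
\tau=\frac{e^r-1}{P},\qquad \beta(x)=\max_{e\in\mc E}\prob\big(\|H_e\|^2<x\big).
\]

\begin{theorem}[asymptotic optimality of SCS]\label{thm:main}
For every network and CSI pattern of Section II, all $r,P>0$ and all $0<\eta\leq1/4$,
\begin{equation}
\ecb(r,P)\leq\bar\epsilon(r,P)\leq\Big[(1+12\eta)^D+2^N|\mc E|(2L\Lambda)^D\beta(2\Lambda\tau)\Big]\ecb(r,P), \label{main}
\end{equation}
where $\Lambda=(5/\eta)^{L+2}$. Consequently, uniformly in $r$, $P$ and the CSI pattern,
\begin{equation}
\frac{\bar\epsilon(r,P)}{\ecb(r,P)}\longrightarrow1\qquad\text{as }\tau\to0. \label{ratio}
\end{equation}
If the source or the destination has one antenna, then $\bar\epsilon(r,P)\to0$ along a sequence of pairs $(r,P)$ if and only if $\tau\to0$.
\end{theorem}

The lower bound applies to all codes, so no other relaying scheme can improve the leading term. For bounded densities we have $\beta(x)=O(x)$. The choice $\eta=\tau^\kappa$ with $1/\kappa=1+(L+2)(D+1)$ then shows that the ratio is $1+O(\tau^\kappa)$.

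The network and its fading laws are fixed in \eqref{ratio}, and the guaranteed convergence is slow for large networks. No equality is claimed at a fixed error level. When both ends have several antennas, reliable transmission may also be possible at multiplexing gains of one or more. That regime is covered only as far as $\tau\to0$.

\section{Proof of Theorem \ref{thm:scs}}
The proof uses two time scales, like the nested blocks of Wu and Xie \cite{WX}. The CF relays work inside short frames, with a symbol-by-symbol form of the random mappings of \cite{ADT}. The other nodes treat a frame as one channel use and apply the sliding-window decoding of \cite{XK}. A single random code serves all states. We first show that CSI can be sent downstream at no cost.

\begin{lemma}\label{lem:csi}
The value of $\bar\epsilon(r,P)$ is unchanged if every $\mc K_i$ is replaced by $\bar{\mc K}_i$.
\end{lemma}
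\begin{IEEEproof}
Take a sequence of codes for the larger sets. Round each real coordinate of $\theta$ to a grid of mesh $1/n$ with an independent uniform shift, and call the result $\hat\theta$. The difference $\hat\theta-\theta$ is uniform on a small cube and independent of $\theta$. Hence the law of $\hat\theta$ tends to that of $\theta$ in total variation.

In a preamble of $N+1$ rounds, the nodes take turns broadcasting the rounded gains they know. Unless $\|\theta\|>n$, this takes $O(\log n)$ bits. Each bit is repeated $\lceil\sqrt n\rceil$ times as $\pm\sqrt P$ from one antenna. Every gain is almost surely nonzero and is known to its receiver. So, with probability tending to one, each node $i$ learns $\hat\theta$ on $\bar{\mc K}_i$ in $o(n)$ channel uses.

Now run the code with $\hat\theta$ in place of $\theta$. Given both, the relative entropy between the runs over the channels $\theta$ and $\hat\theta$ is at most $nLP\|\theta-\hat\theta\|^2=O(1/n)$. The average error probability thus changes by $o(1)$, and some fixed shift does at least as well as the average. The reverse inequality is trivial.
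\end{IEEEproof}

From now on, node $i$ knows the gains in $\bar{\mc K}_i$. For $i\in\mc D$, let $\delta_i\in\{0,\dots,N\}$ be the length of a shortest strong path from $0$ to $i$ avoiding $d$, and put $\delta_d=N+1$. Each node can compute the mode, the depth $\delta_i$ and the matrix $v_i$ of every node $i$ upstream of it.

Fix $R>r$ such that \eqref{thr} holds with $R$ in place of $r$, and an integer $J$ with $RJ/(J+N)\geq r$. There are $J+N$ blocks, each made of $n_0$ frames of $\ell$ channel uses. Other lengths are obtained by padding with silence. The message is $(w_1,\dots,w_J)$, where each $w_b$ takes $\lfloor e^{n_0\ell R}\rfloor$ values. We put $w_b=1$ for all other $b$.

\vspace{2mm}\noindent\textit{Code generation:} All the following objects are independent.
\begin{enumerate}[(i)]
\item For each block $b$ and index $w$, draw a common codeword $G_b(w)$ with i.i.d.\ $\mc{CN}(0,I_\nu)$ symbols. For each node $i\neq d$, draw also a private codeword $U_{ib}(w)$ with i.i.d.\ $\mc{CN}(0,I_{m_i})$ symbols.
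\item For each antenna and time, draw a uniform shift of the square lattice of mesh $\sqrt{6\eta}$ in $\mathbb C$. Let $\hat Z_{j,t}$ be $Z_{j,t}$ rounded to these shifted lattices. The rounding errors are i.i.d., have mean zero and variance $\eta$, and are independent of the past and of the current inputs and noises.
\item For each relay $k$, frame and position $t\leq\ell$, draw a table $\varphi_{kt}$ with i.i.d.\ $\mc{CN}(0,\eta PI_{m_k})$ entries. It has one entry for each possible sequence of $t-1$ rounded outputs, listed by their integer coordinates.
\end{enumerate}
We write $\Omega$ for the shifts and tables of one frame.

\vspace{2mm}\noindent\textit{Encoding part:}
\begin{enumerate}[(i)]
\item At the start of block $b$, a node $i\in\mc D$ has the messages up to $w_{b-\delta_i}$, or its estimates of them. It sends
\[
\sqrt{(1-2\eta)P}\,v_i\,G_b(w_{b-N})+\sqrt{\eta P}\,U_{ib}(w_{b-\delta_i}).
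\]
\item At position $t$ of a frame, a relay $k\in\mc V$ sends $\varphi_{kt}(\hat Z_k^{t-1})$, using only the outputs of that frame.
\item The destination is silent. Any other node falls silent if its next symbol would violate its power constraint.
\end{enumerate}

\vspace{2mm}\noindent\textit{Decoding part:}
\begin{enumerate}[(i)]
\item Fix $\theta$. We analyze a reference system in which the nodes use the true earlier messages and never fall silent. The actual system agrees with it until the first decoding error or power violation. In the reference system, averaged over the code, the frames are i.i.d. The symbols of node $i$ are also i.i.d., with mean energy at most $(1-\eta)m_iP$. A power violation thus has vanishing probability as $n_0\to\infty$.

\item For $0\leq j\leq N$, let layer $j$ consist of the private codewords of the nodes of depth $j$, together with the common codeword if $j=N$. In block $b+j$, layer $j$ carries $w_b$ and the higher layers carry earlier messages. Let $\Xi_j$ be one frame of layer $j$. For $u\in(\mc D\setminus\{0\})\cup\{d\}$, put
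\[
\imath_j=\log\frac{p(\hat Z_u^\ell\mid\Xi_j,\Xi_{>j},\Omega)}{p(\hat Z_u^\ell\mid\Xi_{>j},\Omega)}.
\]
These probabilities involve only nodes upstream of $u$, so $u$ can compute them. The variables $\imath_j$ are integrable, since $\hat Z_u^\ell$ has finite entropy given $\Omega$.

\item After block $b+\delta_u-1$, node $u$ decodes $w_b$. For each candidate index, it adds up $\imath_j$ over the frames of block $b+j$ and over $0\leq j<\delta_u$. It looks for a unique index whose sum exceeds $n_0\ell R+\sqrt{n_0}$.

The codewords of a wrong index are independent of the observations, so the exponential of its sum has mean at most one. By Markov's inequality, some wrong index passes with probability at most $e^{-\sqrt{n_0}}$. By the law of large numbers and the chain rule, the true index passes with probability tending to one if
\begin{equation}
I_u:=I\big(\Xi_{<\delta_u};\hat Z_u^\ell\mid\Xi_{\geq\delta_u},\Omega\big)>\ell R. \label{cond}
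\end{equation}
\end{enumerate}

It remains to bound $I_u$. In one frame, write the input of $\mc D$ as $X'_t+X''_t$, where $X'_t$ comes from the layers below $\delta_u$ and $X''_t$ from the others. Put $\mc R=\mc T_u\cup\{u\}$. The nodes of $\mc R$ hear only $\mc D\cup\mc T_u$. For $\mc S\subseteq\mc T_u$, let $Q_{\mc S}$ be the covariance of the signal that $X'_t$ and the inputs of $\mc S$ produce at the nodes $\mc R\setminus\mc S$.

\begin{lemma}\label{lem:frame}
With $\sigma^2=1+\eta$,
\[
\liminf_{\ell\to\infty}\frac{I_u}{\ell}\geq\min_{\mc S\subseteq\mc T_u}\big\{\log\det(I+Q_{\mc S}/\sigma^2)-m(\mc S)\rho\big\}.
\]
\end{lemma}
\begin{IEEEproof}
Put $c=e^{\rho-1}>1$. For any shift of the lattice and any $\mu\in\mathbb C$, comparison with an integral in each real coordinate gives
\begin{equation}
\sum_z e^{-|z-\mu|^2/\sigma^2}\leq\Big(1+\sqrt{\pi\sigma^2/(6\eta)}\Big)^2\leq\frac{1.72}{\eta}\leq c. \label{lattice}
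\end{equation}

A \emph{trajectory} $z$ assigns a possible sequence of rounded outputs $z_k^\ell$ to each $k\in\mc T_u$, and has $z_u^\ell=\hat Z_u^\ell$. Given $z$ and a candidate $x'$ for $X'$, let $x_t$ equal $x'_t+X''_t$ on $\mc D$ and $\varphi_{kt}(z_k^{t-1})$ at $k\in\mc T_u$. Let $H$ be the channel matrix from $\mc D\cup\mc T_u$ to $\mc R$, and define
\[
\Phi(x')=\sum_z\prod_{t=1}^\ell\exp\big(-\|z_t-Hx_t\|^2/\sigma^2\big),\qquad \bar\Phi=\int\Phi(x')\,dP_{X'}(x').
\]
By \eqref{lattice}, $\Phi$ is bounded. It is determined by $(\hat Z_u^\ell,X'',\Omega)$, so $\Phi/\bar\Phi$ is a conditional density with respect to $P_{X'}$. Since relative entropy is nonnegative,
\begin{equation}
I_u\geq I(X';\hat Z_u^\ell,X'',\Omega)\geq\esp\log\Phi(X')-\esp\log\bar\Phi. \label{var}
\end{equation}
Keeping only the true trajectory in the sum gives $\esp\log\Phi(X')\geq-\ell\,m(\mc R)$.

For the last term of \eqref{var}, let $\mc F$ be generated by $X'$, $X''$, the noises, the shifts and the table entries actually sent. Given $\mc F$, the unused entries are still independent $\mc{CN}(0,\eta PI)$. By Jensen's inequality, $\esp\log\bar\Phi\leq\esp\log\esp[\bar\Phi\mid\mc F]$.

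Group the trajectories according to the sets
\[
\mc S_t=\{k\in\mc T_u:z_k^{t-1}\neq\hat Z_k^{t-1}\},\qquad t=1,\dots,\ell.
\]
These sets increase with $t$, so there are at most $\ell^N$ groups. Fix a trajectory and draw $x'$ from $P_{X'}$. Given $\mc F$, the vectors $x_t$ are independent over $t$. At time $t$, the relays in $\mc S_t$ have fresh Gaussian inputs and the other relays of $\mc T_u$ have their true inputs. The contribution of a group to $\esp[\bar\Phi\mid\mc F]$ is therefore at most a product over $t$ of sums over $z_t$.

Call $t$ regular if $t<\ell$ and $\mc S_{t+1}=\mc S_t$. At most $N+1$ times are not regular, and by \eqref{lattice} each contributes a factor at most $c^L$. At a regular time with $\mc S_t=\mc S$, the vector $z_t$ equals $\hat Z_t$ on $\mc R\setminus\mc S$. Summing over its other coordinates by \eqref{lattice}, and then evaluating the Gaussian integral, bounds the factor by
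\[
\psi_t(\mc S)=\frac{c^{m(\mc S)}}{\det(I+Q_{\mc S}/\sigma^2)}\exp\big(-O_t^*(\sigma^2I+Q_{\mc S})^{-1}O_t\big).
\]
Here $O_t$ is $\hat Z_t$ on $\mc R\setminus\mc S$, minus the contributions of $X''_t$ and of the true inputs of $\mc T_u\setminus\mc S$.

For fixed $\mc S$, the vectors $O_t$ are i.i.d., with mean zero, covariance $\sigma^2I+Q_{\mc S}$ and finite fourth moments. Hence
\[
\mu_{\mc S}:=\esp\log\psi_t(\mc S)=m(\mc S)\rho-\log\det(I+Q_{\mc S}/\sigma^2)-m(\mc R).
\]
The regular times of a group form at most $N+1$ intervals, on each of which $\mc S_t$ is constant. By Doob's maximal inequality, the maximum over all $\mc S$ and all intervals of $|\sum_t(\log\psi_t(\mc S)-\mu_{\mc S})|$ has mean $O(\sqrt\ell)$. It follows that $\esp\log\bar\Phi\leq\ell\max_{\mc S}\mu_{\mc S}+O(\sqrt\ell)$. Substitution in \eqref{var} proves the lemma.
\end{IEEEproof}

A DF relay $u$ has a strong link from a node of depth $\delta_u-1$, so $\tr Q_{\mc S}\geq\eta PT$ for every $\mc S$. By \eqref{det} and the choice of $R$, the bound of Lemma \ref{lem:frame} exceeds $R$. For $u=d$, that bound equals $I_{\mathrm{SCS}}(\theta)$, because the relays in $\mc V\setminus\mc T_d$ have no link into $\mc T_d\cup\{d\}$. So if $I_{\mathrm{SCS}}(\theta)>R$, all the conditions \eqref{cond} hold for large $\ell$.

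For fixed $\ell$, let $n_0\to\infty$. By dominated convergence, the error probability averaged over $\theta$ and the code is asymptotically at most the probability that some condition \eqref{cond} fails. For each $n_0$, some realization of the code does at least as well as this average. Letting $\ell\to\infty$ gives $\bar\epsilon(r,P)\leq\prob(I_{\mathrm{SCS}}\leq R)$, and $R\downarrow r$ completes the proof.

\section{Proof of Theorem \ref{thm:main}}
\noindent\textit{Converse part:} We use a change of measure with a finite net of covariances, as in the Gaussian strong converse of Fong and Tan \cite{FT}. It is applied to the realized input covariance, which keeps track of what each node knows.
\begin{enumerate}[(i)]
\item Take a sequence of codes of rate at least $r$, and let $0<r'<r$. Put $\hat K=\frac1{nP}\sum_tX_tX_t^*$, where $X_t$ collects all inputs. We claim that, for every $\theta$ and every cut $A$,
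\begin{equation}
\prob\big(\hat W=W,\ C_A(\theta,\hat K)<r'\mid\theta\big)\to0. \label{sc}
\end{equation}
Let $O_t=H_AX_{A,t}+\xi_{A^c,t}$. For $\Sigma\succ0$, let $\mathbb Q_\Sigma$ be the law of the system in which $O_t$ is replaced by i.i.d.\ $\mc{CN}(0,\Sigma)$ vectors. Under $\mathbb Q_\Sigma$, the outputs of $A^c$ are independent of $W$, so decoding succeeds with probability at most $1/M_n$. Moreover,
\[
\frac1n\log\frac{d\prob}{d\mathbb Q_\Sigma}=\log\det\Sigma+\frac1n\sum_t\big(O_t^*\Sigma^{-1}O_t-\|\xi_{A^c,t}\|^2\big).
\]
The terms $X_{A,t}\xi_{A^c,t}^*$ are martingale differences, and their average has second moment $O(1/n)$ by the power constraint. With $\hat\Sigma=I+PH_A\hat K_AH_A^*$, the right side therefore differs from
\[
\log\det\Sigma+\tr(\Sigma^{-1}\hat\Sigma)-m(A^c)
\]
by a quantity tending to zero in probability.

This last expression is continuous and equals $C_A(\theta,\hat K)$ at $\Sigma=\hat\Sigma$. Also, $\hat\Sigma$ lies in a compact set of positive definite matrices that does not depend on $n$. Given $\gamma>0$, there is thus a finite set $\mc G$ which always contains a $\Sigma$ making the expression at most $C_A(\theta,\hat K)+\gamma$. So the probability in \eqref{sc} is at most $|\mc G|e^{n(r'+2\gamma)}/M_n+o(1)$. This vanishes when $2\gamma<r-r'$.

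\item Summing over the cuts and using dominated convergence, we get
\[
\prob(\hat W\neq W)\geq\prob\Big(\min_AC_A(\theta,\hat K)<r'\Big)-o(1).
\]
Now fix the message and all noises, which are independent of $\theta$. For each link $(i,j)$, the set $\bar{\mc K}_j$ contains $(i,j)$ and $\bar{\mc K}_i$. By induction on time, $X_i^n$ depends on $\theta$ only through the gains in $\bar{\mc K}_i$. Hence $v_i=X_i^n/\sqrt{nP}$ is a beamforming rule, with $\nu=n$ and $K_v=\hat K$. Averaging over the message and the noises gives $\bar\epsilon(r,P)\geq\ecb(r',P)$.

\item Let $\lambda=(e^r-1)/(e^{r'}-1)$. By \eqref{det} and \eqref{scale},
\[
\ecb(r,P)\leq\ecb(r',P/\lambda)\leq\lambda^D\ecb(r',P).
\]
Letting $r'\uparrow r$ proves the first inequality in \eqref{main}.
\end{enumerate}

\vspace{2mm}\noindent\textit{Direct part:} In steps (i)--(iv), we assume $r\geq\eta$.
\begin{enumerate}[(i)]
\item For every $Q\succeq0$,
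\begin{equation}
\log\det\Big(I+\frac{\eta Q}{1+\eta}\Big)\leq r+L\rho\ \Longrightarrow\ \log\det(I+Q/\Lambda)<r. \label{imp}
\end{equation}
Indeed, \eqref{det} with $\lambda=\eta\Lambda/(1+\eta)$ gives $\det(I+Q/\Lambda)-1\leq\eta(1+\eta)e^r/25$. This is less than $e^r-1$, since $1-e^{-r}\geq\eta/2$.

Choose $T=\Lambda\tau$. The scalar $Q=PT$ violates the conclusion of \eqref{imp}, so \eqref{thr} holds and Theorem \ref{thm:scs} applies to every rule $v$.

\item Call a cut $B$ \emph{low} if $C_B(\theta,I/\Lambda)<r$. By \eqref{det}, all links of a low cut are weak. Since $K_v\preceq LI$ for every rule, each fixed cut satisfies
\[
\prob(B\text{ is low})\leq\ecb\big(r,P/(L\Lambda)\big)\leq(L\Lambda)^D\ecb(r,P).
\]
Let $\mc X$ be the event that some cut $B$ is low and some link outside $\mc E(B)$ is weak. The links are independent, so
\begin{equation}
\prob(\mc X)\leq2^N|\mc E|(L\Lambda)^D\beta(\Lambda\tau)\,\ecb(r,P). \label{exc}
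\end{equation}

\item Suppose that a term of \eqref{iscs} with $\mc S\neq\emptyset$ is at most $r$. We show that $\mc X$ occurs. By \eqref{imp}, the cut $B_{\mc S}$ is low.

All links of $\mc E(B_\emptyset)$ are weak. Indeed, each of them starts in $\mc D$. If it ends in $\mc T_d$, it is weak by the definition of $\mc D$. If it ends at $d$, it also crosses the low cut $B_{\mc S}$. So if $\mc E(B_\emptyset)\not\subseteq\mc E(B_{\mc S})$, then $\mc X$ occurs with $B=B_{\mc S}$.

Otherwise, $B_\emptyset$ is low by \eqref{mono}. Follow a path from a relay of $\mc S$ to $d$ through $\mc T_d$. Its first link leaving $\mc S$ crosses $B_{\mc S}$, so it is weak. That link starts in $\mc T_d$, so it is not in $\mc E(B_\emptyset)$. Hence $\mc X$ occurs with $B=B_\emptyset$.

\item Suppose that the term $\mc S=\emptyset$ is at most $r$, and let $\lambda_1=(1+\eta)^2/(1-2\eta)$. All links of $\mc E(B_\emptyset)$ start in $\mc D$, so $C_{B_\emptyset}(\theta,K_v/\lambda_1)<r$. The infimum over $v$ of the probability of this event is at most $\ecb(r,P/\lambda_1)$. Together with \eqref{scale} and \eqref{exc}, this gives
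\begin{equation}
\bar\epsilon(r,P)\leq\big[\lambda_1^D+2^N|\mc E|(L\Lambda)^D\beta(\Lambda\tau)\big]\ecb(r,P),\qquad r\geq\eta. \label{high}
\end{equation}

\item For $r<\eta$, we transmit in a burst, as in \cite{AT}. Using a fraction $\alpha=r/\eta$ of the time shows that $\bar\epsilon(r,P)\leq\bar\epsilon(\eta,P/\alpha)$. Since $e^\eta-1\leq\eta(1+\eta)$, the pair $(\eta,P/\alpha)$ has $(e^\eta-1)\alpha/P\leq2\tau$.

If $\log\det(I+Q/\alpha)<\eta$, then $\tr Q<(1+\eta)r$ by \eqref{det}, and so $\log\det(I+Q/(1+\eta))<r$. Therefore
\[
\ecb(\eta,P/\alpha)\leq\ecb\big(r,P/(1+\eta)\big)\leq(1+\eta)^D\ecb(r,P).
\]
Apply \eqref{high} to $(\eta,P/\alpha)$. Since $(1+\eta)\lambda_1\leq1+12\eta$ for $\eta\leq1/4$, the second inequality in \eqref{main} follows for all $r$.
\end{enumerate}

The density of $\theta/\sqrt\lambda$ is at most $\lambda^D$ times that of $\theta$, so every neighborhood of $\theta=0$ has positive probability. In particular, $\ecb>0$. Letting $\tau\to0$ and then $\eta\to0$ in \eqref{main} gives \eqref{ratio}.

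Every cut has a link, so independent inputs give $\ecb\leq|\mc E|\beta(\tau)$. Thus $\tau\to0$ implies $\bar\epsilon\to0$. If the source or the destination has one antenna, some cut has a matrix of rank at most one. Then $\bar\epsilon\geq\ecb\geq\prob(L\|\theta\|^2<\tau)$, which is positive and nondecreasing in $\tau$. Hence $\bar\epsilon\to0$ implies $\tau\to0$.

\section{Rayleigh Slow-Fading Networks}
Let the entries of $H_e$ be i.i.d.\ $\mc{CN}(0,g_e)$, and let $k_e$ be their number. Call $F=\mc E(A)$ a \emph{minimal cutset} if it does not properly contain any $\mc E(B)$. With $k_F=\sum_{e\in F}k_e$, define
\[
V_F(r)=\pi^{-k_F}\operatorname{vol}\big\{(H_e)_{e\in F}:\log\det(I+H_AH_A^*)<r\big\},\qquad q_F=\frac{V_F(r)}{\prod_{e\in F}(g_eP)^{k_e}}.
\]
Since $\log(1+\tr Q)\leq\log\det(I+Q)\leq\tr Q$,
\begin{equation}
\frac{r^{k_F}}{k_F!}\leq V_F(r)\leq\frac{(e^r-1)^{k_F}}{k_F!}, \label{vol}
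\end{equation}
with equality on the right when $H_A$ has a single nonzero row or column.

The \emph{fully connected network} has single-antenna nodes, $N\geq1$ relays, and all links except those entering the source or leaving the destination. For $N=2$, it is the topology simulated in \cite{BP}. Put $\Gamma_0=\prod_{j\neq0}g_{0j}^{-1}$ and $\Gamma_d=\prod_{i\neq d}g_{id}^{-1}$.

\begin{theorem}[leading term under Rayleigh fading]\label{thm:ray}
As $\tau\to0$, uniformly in $r$ and $P$, the following hold.
\begin{enumerate}[(a)]
\item For every acyclic network with receiver CSI,
\[
\bar\epsilon(r,P)=(1+o(1))\sum_{F\text{ minimal}}\frac{V_F(r)}{\prod_{e\in F}(g_eP)^{k_e}}.
\]
\item For the fully connected network, with receiver CSI or with the CSI of \cite{BP},
\[
\bar\epsilon(r,P)=(1+o(1))\,\frac{\Gamma_0+\Gamma_d}{(N+1)!}\Big(\frac{e^r-1}{P}\Big)^{N+1}.
\]
\item If all nodes of the fully connected network know $\theta$, the formula in (b) holds with $\Gamma_d$ divided by $1\cdot3\cdots(2N+1)$.
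\end{enumerate}
\end{theorem}

By \eqref{vol}, at bounded rates only the cutsets with the smallest $k_F$ contribute to (a). That smallest value is the diversity order, and (a) supplies the optimal coefficient.

In (b), the error probability is the sum of the outage probabilities of a $1\times(N+1)$ and an $(N+1)\times1$ antenna system. Inverting it gives the outage capacity $C_\epsilon=\sup\{r:\bar\epsilon(r,P)\leq\epsilon\}$. As $\epsilon\to0$, uniformly in $P$,
\[
C_\epsilon=\log\bigg(1+(1+o(1))\,P\Big(\frac{(N+1)!\,\epsilon}{\Gamma_0+\Gamma_d}\Big)^{1/(N+1)}\bigg).
\]
For $N=1$ and low SNR, this agrees with the formula of \cite{AT}. Part (c) gives the price of the missing CSI. When $\Gamma_0=\Gamma_d$, it is asymptotically less than a factor of two in error probability, for any number of relays.

The proof requires the best input covariance for an outage problem, a question raised for one link by Telatar \cite{Tel}. Here the matrix has prescribed zeros and the covariance may depend on part of it. Call $F=\mc E(A)$ \emph{blind} if the tails of its links can be ordered as $i_1,\dots,i_p$ so that, whenever $j\leq b$, no link of $F$ leaving $i_b$ belongs to $\bar{\mc K}_{i_j}$.

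\begin{lemma}\label{lem:vol}
Let $F=\mc E(A)$ be blind, and let $v$ be a rule with $K_v(\theta)\succ0$ for all $\theta$. For any fixed gains outside $F$,
\[
\operatorname{vol}\{(H_e)_{e\in F}:C_A(\theta,K_v(\theta))<r\}\geq\operatorname{vol}\{(H_e)_{e\in F}:C_A(\theta,I)<r\}.
\]
\end{lemma}
\begin{IEEEproof}
By scaling, take $P=1$. For $i=i_p,\dots,i_1$ in turn, we replace the rows of $v_i$ by constant unit vectors in new coordinates, and show that the volume does not increase. When $i$ is treated, none of the current matrices $v_{i_1},\dots,v_{i_p}$ depends on the columns of $H_A$ belonging to $i$. By Fubini's theorem, we may fix all other columns.

Let $\Sigma=v_iv_i^*$. Since $\tr\Sigma\leq m_i$, we have $\det\Sigma\leq1$. Replacing $v_i$ by $\Sigma^{-1/2}v_i$ amounts to a linear change of variables in the columns of $i$. It multiplies the volume by a positive power of $\det\Sigma$. We may thus assume that the rows of $v_i$ are unit vectors, and replace them one at a time.

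Let $y$ be the column of $H_A$ paired with the row being replaced. It ranges over a linear subspace $\mc Y$. Fix all other columns, and split the other rows into components along this row and orthogonal to it. Before and after the replacement, the matrix $I+H_AK_AH_A^*$ then takes the forms
\[
S+(y+u)(y+u)^*\qquad\text{and}\qquad S+uu^*+yy^*,
\]
where $S\succeq I$ and $u$ do not depend on $y$. After applying $S^{-1/2}$, which scales both volumes equally, we may assume $S=I$.

Let $u_\perp$ be the component of $u$ orthogonal to $\mc Y$. The first determinant is below $e^r$ on a ball in $\mc Y$ of squared radius $(e^r-1-\|u_\perp\|^2)^+$. By \eqref{det}, the second determinant is at least $1+\|u_\perp\|^2+\|y\|^2$. So it is below $e^r$ only inside a ball of the same radius.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:ray}]
By Theorem \ref{thm:main}, it suffices to evaluate $\ecb$. We first show that, for any network and CSI pattern,
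\begin{equation}
(1-o(1))\sum_{F\text{ minimal and blind}}q_F\leq\ecb(r,P)\leq\sum_{F\text{ minimal}}q_F. \label{sand}
\end{equation}
For the upper bound, take $K_v=I$. By \eqref{mono}, only the minimal cutsets matter, and the Rayleigh density is largest at zero.

For the lower bound, fix $\eta>0$ and any rule $v$. For each blind minimal cutset $F=\mc E(A)$, let $\mc O_F$ be the event $C_A(\theta,K_v+\eta I)<r$. It implies an outage for $v$. It also implies $\sum_{e\in F}\|H_e\|^2<\tau/\eta$, so the density of these gains is at least $1-O(\tau/\eta)$ times its value at zero. Apply Lemma \ref{lem:vol} at power $(1+\eta)P$ to a rule with matrix $(K_v+\eta I)/(1+\eta)$. This gives
\[
\prob(\mc O_F)\geq(1-O(\tau/\eta))(1+\eta)^{-k_F}q_F.
\]
Any other blind minimal cutset $F'$ has a link outside $F$. On $\mc O_F\cap\mc O_{F'}$, that link has squared norm below $\tau/\eta$, and $C_A(\theta,\eta I)<r$. By independence,
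\[
\prob(\mc O_F\cap\mc O_{F'})\leq\eta^{-k_F}q_F\,\beta(\tau/\eta).
\]
These bounds do not depend on $v$. Bonferroni's inequality, with $\tau\to0$ and then $\eta\to0$, proves \eqref{sand}.

(a) With receiver CSI, a link leaving $i$ belongs to $\bar{\mc K}_j$ only if there is a path of positive length from $i$ to $j$. In an acyclic network, a topological order therefore makes every cutset blind.

(b) The cutsets around the source and around the destination have $N+1$ links each. Both are blind, since the source knows nothing and no relay can learn a link entering $d$. Their terms $q_F$ are $\Gamma_0\tau^{N+1}/(N+1)!$ and $\Gamma_d\tau^{N+1}/(N+1)!$. A cut containing $j$ relays, with $0<j<N$, has $(j+1)(N+1-j)\geq N+2$ links. By \eqref{vol}, its term is $O(\tau^{N+2})$.

(c) Every rule is in outage on each of the events
\[
\sum_j|H_{0j}|^2<\tau,\qquad \sum_i|H_{id}|<\sqrt\tau.
\]
Up to factors $1+o(1)$, their probabilities are $\Gamma_0\tau^{N+1}/(N+1)!$ and $\Gamma_d(2\tau)^{N+1}/(2N+2)!$. Their intersection has probability $O(\tau^{2N+1})$. Since $(2N+2)!=2^{N+1}(N+1)!\cdot1\cdot3\cdots(2N+1)$, this gives the lower bound.

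For the upper bound, take $K_v=(1-\eta)uu^*+\eta I$, where $|u_i|=1$ and $H_{id}u_i=|H_{id}|$. The source cut is in outage exactly on the first event. The destination cut is in outage only if $\sum_i|H_{id}|<\sqrt{\tau/(1-\eta)}$. Every other cut is in outage with probability $O((\tau/\eta)^{N+2})$. Letting $\tau\to0$ and then $\eta\to0$ completes the proof.
\end{IEEEproof}

\end{document}
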